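# BELLMAN'S EQUATION FOR MONOTONE MAPPINGS AND THE CONTINUUM HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine how far the hypotheses of Bertsekas' theory of monotone increasing mappings in Dynamic Programming can be relaxed. As in that theory, a policy is an arbitrary sequence of functions of the current state. Bellman's equation is known to hold under three hypotheses: continuity from below, a uniform Lipschitz condition, and an initial function that is nowhere $-\infty$. For each of the three we give an explicit problem which satisfies the other two, and for which Bellman's equation is equivalent to the continuum hypothesis or to its negation.

We then consider finite horizon minimax problems with a linear system, an unbounded polynomial discount factor, and nonnegative costs built from polynomials and sines, all with integer coefficients. The sets of initial states with zero optimal value in these problems are exactly the existential second-order ($\Sigma^2_1$) sets. Every $\Sigma^2_1$ statement about the real numbers is equivalent to Bellman's equation for one such problem.

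## 1. Introduction

Dynamic Programming (D.P.) replaces a minimization over policies by successive minimizations over controls. When the minima are not attained, one chooses nearly optimal controls and shows that their errors remain small as they propagate back to the initial state. In the abstract theory of Bertsekas [1] this is secured by a uniform Lipschitz condition, called P2.

The examples of [1] include minimax problems whose discount factor depends on the state, the control and the disturbance. This factor need not be bounded, so P2 may fail. In the absence of P2, Bellman's equation is derived in Proposition 7 of [1] from an approximation condition on policies, with a warning that the condition can be hard to check. It is natural to ask for a verifiable criterion, at least when the data are simple.

To see what is involved, consider the system in $R^3$

(1) $\quad x_{t+1}=x_t+w_te_{i_t},$

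where $e_1,e_2,e_3$ are the unit coordinate vectors. At time $t$ the controller selects, as functions of $x_t$, an axis $i_t$ and a payment $v_t>0$. The disturbance $w_t$ is any positive number. The cost over five stages is

(2) $\quad \displaystyle\sup_{w_0,\dots,w_3>0}\Big\{v_0+\frac{v_1}{w_0}+\frac{v_2}{w_0w_1}+\frac{v_3}{w_0w_1w_2}+\frac{v_4}{w_0w_1w_2w_3}\Big\}.$

**Example:** The D.P. algorithm for (1), (2) returns zero. The optimal value, from every initial state, is zero if the continuum hypothesis (CH) is true and $+\infty$ if it is false.

Thus the correctness of the algorithm for this problem can be neither proved nor refuted from the usual axioms ZFC of set theory, provided they are consistent [5]. The example is verified in Proposition 1. Proposition 2 shows that Bellman's equation can become independent of ZFC when any one of its three standard hypotheses is removed. In particular, the constant in P2 cannot be allowed to grow with the state, however slowly.

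Our main result is Proposition 3. It shows that every statement of the form "there exist real functions with a given first-order property" is equivalent to Bellman's equation, and to the approximation condition of [1], for a finite horizon minimax problem with elementary data and an unbounded discount factor. Proposition 4 deduces a lower bound in ZFC. For one fixed problem of this kind, the set of states at which Bellman's equation holds is not projective. Hence no condition on the data that quantifies only over numbers and sequences describes this set.

These results concern the policies of [1], which depend on the current state and time and need not be measurable. The role of this convention is discussed at the end of the paper.

The positive theory was developed further in [2]–[4]. The counterexamples of [1] show that its hypotheses cannot simply be omitted, but they leave room for better criteria in concrete classes. Additional set-theoretic axioms have entered D.P. before through questions of measurability (see Yu [6] and the references there). No measure or measurability requirement occurs in our examples.

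The closest precedent known to us is the theorem of Ben-David et al. [7] that a learning problem is solvable if and only if $2^{\aleph_0}<\aleph_\omega$. As Hart [8] explains, it is tied to the decomposition theorem of Sierpiński [9] and Kuratowski [10], which we also use. It is classical that games of imperfect information, in the form of partially ordered quantifiers, express all existential second-order statements [11], [12]. In Proposition 3, by contrast, the state is observed perfectly. Different branches of the problem are coupled only through a positive payment, which all of them would prefer to be smaller.

## 2. A Class of Minimax Mappings

We recall the framework of [1]. Let $X,U$ be sets, let $b$ be an extended real number, and let $F$ consist of the functions $X\to[b,\infty]$. Let $H:X\times U\times F\to[b,\infty]$ be nondecreasing in its last argument. For $\mu:X\to U$ put

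(3) $\quad T_\mu(f)(x)=H[x,\mu(x),f],\qquad T(f)(x)=\inf_uH(x,u,f).$

A function $f_0\in F$ is given with $f_0(x)\le H(x,u,f_0)$ for all $x,u$. For a policy $\pi=\{\mu_0,\mu_1,\dots\}$ define

(4) $\quad f_{k,\pi}=(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0),\qquad f_\pi=\lim_{k\to\infty}f_{k,\pi}.$

The optimal value functions are $f_k=\inf_\pi f_{k,\pi}$ and $f^*=\inf_\pi f_\pi$. Bellman's equation is $f^*=T(f^*)$. The three hypotheses are the following.

**P1.** If a sequence $\varphi_k\in F$ increases pointwise to $\varphi$, then $H(x,u,\varphi_k)\to H(x,u,\varphi)$ for all $x,u$.

**P2.** For some constant $\alpha>0$ we have $H(x,u,f+r)\le H(x,u,f)+\alpha r$ for all $x,u,f$ and all constants $r>0$.

**P3.** $f_0(x)>-\infty$ for all $x$.

Under P2 and P3 we have $f_k=T^k(f_0)$, and $f^*$ lies below every fixed point $f\ge f_0$ of $T$ ([1], Propositions 3 and 5). Under all three hypotheses $f^*$ is the smallest such fixed point ([2]; [3], Chapter 5). Proposition 7 of [1] obtains Bellman's equation from P1, P3 and the requirement that

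(5) $\quad \inf_\pi H(x,u,f_\pi)=H(x,u,f^*)$

for all $x,u$. This is an equivalent form of condition (48) of [1].

**Minimax Problems.** These correspond to the mapping (27) of [1],

(6) $\quad H(x,u,f)=\sup_{w\in W(x,u)}\{h(x,u,w)+\alpha(x,u,w)f[g(x,u,w)]\}.$

Here $W(x,u)$ is nonempty, $h$ and $\alpha$ are real valued and nonnegative, $0\cdot\infty=0$, $b=0$ and $f_0=0$. P1 and P3 always hold, and P2 holds if $\alpha$ is bounded. If $\alpha$ depends only on $x$, the inequality in P2 holds with $\alpha(x)$ in place of the constant.

**Problems with $N$ Stages.** A minimax problem has $N$ stages if $X$ is a disjoint union of sets $X_0,\dots,X_{N-1}$ and $X_N=\{\Delta\}$, the system maps $X_t$ into $X_{t+1}$ for $t<N$, and $H(\Delta,u,f)=f(\Delta)$.

For $x\in X_t$, the value $f_\pi(x)$ then involves each $\mu_j$ only on $X_{t+j}$. These restrictions can be assembled into one function $\mu$. Therefore

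(7) $\quad f^*(x)=\inf_\mu f_\mu(x),$

where $f_\mu$ is the cost of $\{\mu,\mu,\dots\}$. The functions $f_\mu$ and $T^N(f_0)$ are the unique fixed points of $T_\mu$ and $T$, respectively, that vanish at $\Delta$.

**Elementary Problems.** A function of real variables $t_1,\dots,t_n$ is *elementary* if it is a polynomial with integer coefficients in the $t_j$ and the $\sin(\pi t_j)$. (Inside a sine, $\pi$ is the usual number.) A problem with $N$ stages is *elementary* if $U=W(x,u)=R^2$ and, for each $t<N$:

a) $X_t$ is a Euclidean space, on which the system function is linear in $(x,u,w)$ with integer coefficients;

b) the cost $h\ge0$ is an elementary function;

c) the discount factor $\alpha\ge1$ is a polynomial in $x$ alone, with integer coefficients.

Here $\{\Delta\}$ is regarded as $R^0$.

## 3. Two Classes of Auxiliary Problems

Our control problems will be reduced to questions about the existence of a strictly positive function that is sufficiently small.

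### Limits along Coordinate Axes

Let $d\ge3$. Kuratowski's theorem [10], due to Sierpiński [9] for $d=3$, gives the following (see also [8], Theorem 3.2). If $2^{\aleph_0}\le\aleph_{d-2}$, there is a map $\iota:R^d\to\{1,\dots,d\}$ such that, for each $i$, every line parallel to $e_i$ contains only finitely many points $x$ with $\iota(x)=i$.

**Lemma 1:** Let $\iota$ be such a map. For every positive function $\theta$ on $R^d\times(0,\infty)$ there is a positive function $v$ on $R^d$ with

(8) $\quad v(x+we_{\iota(x)})\le\theta(x,w)\qquad\forall\,x\in R^d,\ w>0.$

**Proof:** For each $z$, only finitely many pairs $(x,w)$ satisfy $x+we_{\iota(x)}=z$. Let $v(z)$ be the minimum of $\theta$ over these pairs, or $1$ if there are none. Q.E.D.

**Lemma 2:** For any $v:R\to(0,\infty)$, the set $Z$ of points $a$ with $\lim_{w\downarrow0}v(a+w)=0$ is countable and nowhere dense.

**Proof:** The sets $E_n=\{v>1/n\}$ cover $R$. Each $a\in Z\cap E_n$ is the left endpoint of an open interval missing $E_n$. These intervals are disjoint for distinct $a$, so $Z\cap E_n$ is countable. By Baire's theorem, every open interval has an open subinterval in which some $E_n$ is dense. This subinterval misses $Z$. Q.E.D.

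For a positive function $v$ on $R^d$ write

(9) $\quad Z_i(v)=\{x\mid\lim_{w\downarrow0}v(x+we_i)=0\}.$

The next lemma adapts the counting argument of [9], [10] to a controller who selects the axes sequentially.

**Lemma 3:** Assume $2^{\aleph_0}\ge\aleph_{d-1}$. Let $v:R^d\to(0,\infty)$, $x_0\in R^d$ and $\iota_0,\dots,\iota_d:R^d\to\{1,\dots,d\}$ be given. Then there are $t\le d$ and $w_0,\dots,w_{t-1}>0$ such that the trajectory $x_{j+1}=x_j+w_je_{\iota_j(x_j)}$ satisfies

(10) $\quad x_t\notin Z_{\iota_t(x_t)}(v).$

In particular, $Z_1(v),\dots,Z_d(v)$ do not cover $R^d$.

**Proof:** Translate so that $x_0=0$, write $Z_i=Z_i(v)$, and suppose that (10) never occurs. Choose sets $S_0\subset S_1\subset\dots\subset S_{d-1}\subset R$ such that $S_0$ is the set of rationals, and both $S_m$ and its positive part have cardinality $\aleph_m$.

For $t=0,\dots,d$ we construct a trajectory $x_t$ and a set $J_t$ of $t$ coordinate indices with two properties. The coordinates of $x_t$ outside $J_t$ vanish, and the set

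$$B_t=\{y\mid y^j=x_t^j\text{ for }j\in J_t,\quad y^j\in S_{d-1-t}\text{ for }j\notin J_t\}$$

misses $Z_j$ for every $j\in J_t$. Superscripts denote coordinates, and $B_d=\{x_d\}$. Note that $x_t\in B_t$. We start with $J_0=\emptyset$.

Given $x_t$ and $J_t$ with $t<d$, let $i=\iota_t(x_t)$. Since $x_t\in B_t\cap Z_i$, we have $i\notin J_t$. Put $J_{t+1}=J_t\cup\{i\}$. Consider the lines parallel to $e_i$ whose coordinates in $J_t$ agree with those of $x_t$, and whose coordinates outside $J_{t+1}$, if any, belong to $S_{d-2-t}$.

There is a positive $w_t\in S_{d-1-t}$ which is not the $i$th coordinate of any point of $Z_i$ on these lines. Indeed, if $t\le d-2$, there are at most $\aleph_{d-2-t}$ lines, and each meets $Z_i$ in a countable set by Lemma 2. If $t=d-1$, there is just one line. It meets $Z_i$ in a nowhere dense set, which omits some positive rational.

Put $x_{t+1}=x_t+w_te_i$. Then $B_{t+1}\subset B_t$ and $B_{t+1}$ misses $Z_i$, which completes the step.

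The final point $x_d$ belongs to no $Z_j$, a contradiction. The last assertion follows because a covering would allow us to choose all $\iota_t$ with $x\in Z_{\iota_t(x)}$ for every $x$. Q.E.D.

Taking $d=3$, and $\theta(x,w)=w$ in Lemma 1, we obtain

(11) $\quad\text{CH}\iff R^3=Z_1(v)\cup Z_2(v)\cup Z_3(v)\ \text{ for some }v:R^3\to(0,\infty).$

### Existential Second-Order Conditions

Let $\mathcal R$ be the ordered field of real numbers with a predicate for the integers. *Definable* will mean first-order definable in $\mathcal R$ without parameters. A set $A\subset R^m$ is $\Sigma^2_1$ if

(12) $\quad p\in A\iff\exists\,\psi_1,\dots,\psi_k\ \ \Phi(p,\psi_1,\dots,\psi_k),$

where each $\psi_j$ ranges over all real functions of a fixed number of real variables, and $\Phi$ is a first-order formula of $\mathcal R$ with symbols for the $\psi_j$. For $m=0$ we speak of a $\Sigma^2_1$ statement. By (11), CH is an example.

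We use the standard coding of sequences by real numbers. Let $I=[0,1]$, let $\delta(c,n)$ be the $n$th binary digit of the fractional part of $c$, and put

(13) $\quad D(c,j)=\sum_{i\ge1}2^{-i}\delta(c,2^j3^i),\qquad j=1,2,\dots$

Every sequence in $I$ equals $D(c,1),D(c,2),\dots$ for some $c$: prescribe the digits that occur in (13) and set the others equal to zero. Recursion on the integers is definable in $\mathcal R$. Hence so are $D$, the sine function, and the injections $R^n\to I$ obtained by rescaling and interleaving digits.

**Lemma 4:** For every $\Sigma^2_1$ set $A\subset R^m$ there are $l\ge1$ and a definable set $S\subset R^m\times I^{2l}$ such that $p\in A$ if and only if some $\psi:I\to I$ satisfies

(14) $\quad (p,y_1,\psi(y_1),\dots,y_l,\psi(y_l))\in S\qquad\forall\,y_1,\dots,y_l\in I.$

**Proof:** This is a version of the Skolem normal form. By adding Skolem functions to the list in (12), we may assume that $\Phi$ is $\forall\bar t\,\Phi_0$ with $\Phi_0$ quantifier free.

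Fix a definable injection $\kappa$ of the disjoint union of the domains of the $\psi_j$ into $I$, and a definable surjection $\sigma:I\to R$. Every tuple of functions has the form $\psi_j(\cdot)=\sigma(\psi(\kappa(j,\cdot)))$ for some $\psi:I\to I$. After this substitution, $\Phi_0$ contains finitely many, possibly nested, terms $\psi(\tau_1),\dots,\psi(\tau_l)$. We add a dummy term if there are none.

Replace these terms by new variables $\zeta_1,\dots,\zeta_l$, both in $\Phi_0$ and in the $\tau_j$, obtaining $\Phi_0'$ and $\tau_j'$. Let $S$ consist of the tuples $(p,y_1,\zeta_1,\dots,y_l,\zeta_l)$ such that

$$\forall\bar t\ \big[(y_1=\tau_1'\wedge\dots\wedge y_l=\tau_l')\Rightarrow\Phi_0'\big].$$

Fix $p,\psi,\bar t$ and substitute $\zeta_j=\psi(y_j)$. By induction on the nesting, the premise holds exactly when each $y_j$ is the value of $\tau_j$. In that case $\Phi_0'$ is equivalent to $\Phi_0$. Thus (14) is equivalent to $\forall\bar t\,\Phi_0$. Q.E.D.

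Condition (14) has no monotonicity or continuity in $\psi$. The next lemma converts it into a condition that only asks a positive function to be small.

**Lemma 5:** For every $\Sigma^2_1$ set $A\subset R^m$ there is a definable function $L:R^{m+5}\to[1,\infty)$ such that

(15) $\quad\displaystyle\inf_{v:R^2\to(0,\infty)}\ \sup_{c,n}\ \inf_a\ \sup_{y,z}\ L(p,c,n,a,y,z)\,v(y,z)=\begin{cases}0&\text{if }p\in A,\\ \infty&\text{if }p\notin A,\end{cases}$

where $c,n,a,y,z$ range over $R$.

**Proof:** Take $S$ from Lemma 4. A *partial solution* for $p$ is a function from a finite set $Y\subset I$ to $I$ which satisfies (14) for all $y_1,\dots,y_l\in Y$. Call $(p,c,n,a)$ *consistent* if the pairs

(16) $\quad (D(c,j),D(a,j)),\qquad j\text{ an integer},\ 1\le j\le n,$

form the graph of a partial solution for $p$. This is a definable condition. Define $L$ as follows:

- $L=1+|n|$ if $(p,c,n,a)$ is not consistent;
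- $L=1+1/|z-\zeta|$ if it is consistent, a pair $(y,\zeta)$ occurs in (16), and $z\ne\zeta$;
- $L=1$ otherwise.

Suppose $p\in A$, and let $\psi$ satisfy (14). Given $\varepsilon>0$, put

$$v(y,z)=\frac{\varepsilon}{1+1/|z-\psi(y)|}\qquad\text{if }y\in I,\ z\ne\psi(y),$$

and $v(y,z)=\varepsilon$ otherwise. Given $c$ and $n$, choose $a$ with $D(a,j)=\psi(D(c,j))$ for all $j$. Then $(p,c,n,a)$ is consistent and $Lv\le\varepsilon$ for all $y,z$. The left side of (15) is therefore zero.

Conversely, suppose that the left side is finite. After multiplying a suitable $v$ by a positive constant, we have

(17) $\quad\forall c,n\ \ \exists a\ \ \forall y,z:\quad L(p,c,n,a,y,z)\,v(y,z)\le1.$

For $y\in I$ let

(18) $\quad K_y=\{\zeta\in I\mid v(y,z)\le|z-\zeta|\ \text{ for all }z\ne\zeta\}.$

Each $K_y$ is finite. Otherwise it would have an accumulation point $z$, and (18) would give $v(y,z)=0$.

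Let $Y\subset I$ be finite and nonempty. Choose an integer $n\ge|Y|$ with $n\,v(0,0)>1$. Choose $c$ so that $D(c,1),\dots,D(c,n)$ list $Y$, with repetitions allowed, and take $a$ from (17). Setting $y=z=0$ shows that $(p,c,n,a)$ is consistent. So (16) defines a partial solution $\psi_Y$ on $Y$, and (17) gives $\psi_Y(y)\in K_y$ for all $y\in Y$. In particular, every $K_y$ is nonempty.

The product $\prod_{y\in I}K_y$ of finite discrete spaces is compact. For each finite $Y$, its elements that restrict to a partial solution on $Y$ form a nonempty closed set. These sets decrease as $Y$ increases, so they have a common element $\psi$. This function satisfies (14), and hence $p\in A$. Q.E.D.

The last step is the compactness argument familiar from the de Bruijn–Erdős theorem [13]. The use of the reciprocals $1/|z-\zeta|$ is borrowed from general topology, where it serves to embed a discrete space of cardinality $2^{\aleph_0}$ as a closed subset of a product (cf. [14]).

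## 4. Main Results

We begin with the example of Section 1, in any dimension $d\ge3$. Let $X=R^d$, $U=\{1,\dots,d\}\times(0,\infty)$ and

(19) $\quad\displaystyle H[x,(i,v),f]=v+\sup_{w>0}\frac{f(x+we_i)}{w}.$

This mapping has the form (6). Since $T(0)=0$, we have $T^k(f_0)=0$ for all $k$.

**Proposition 1:** For the mapping (19) the following hold.

a) If $2^{\aleph_0}\le\aleph_{d-2}$, then $f_k=f^*=0$ for all $k$.

b) Otherwise $f_k(x)=f^*(x)=\infty$ for all $x$ and all $k\ge d+2$.

**Proof:** a) Let $v_0$ be a constant $\varepsilon>0$. By Lemma 1 we may choose positive functions $v_1,v_2,\dots$ successively so that

$$v_{t+1}(x+we_{\iota(x)})\le w\,v_t(x)/2\qquad\forall\,x,\ w>0.$$

Put $\mu_t(x)=(\iota(x),v_t(x)/2)$. Then $T_{\mu_t}(v_{t+1})\le v_t$, so $f_{k,\pi}\le(T_{\mu_0}\cdots T_{\mu_{k-1}})(v_k)\le\varepsilon$ for every $k$.

b) Take any initial state $x_0$ and any policy, with $\mu_t=(\iota_t,v_t)$. Apply Lemma 3 to $v=\min(v_1,\dots,v_{d+1})$. Along the resulting trajectory, the payment at time $t+1$ alone gives

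$$f_{d+2,\pi}(x_0)\ge\frac1{w_0\cdots w_{t-1}}\ \sup_{w>0}\frac{v(x_t+we_{\iota_t(x_t)})}{w}.$$

The right side is infinite by (10). Q.E.D.

For this mapping, therefore, the conclusions of Propositions 3 and 5 of [1] are each equivalent to $2^{\aleph_0}\le\aleph_{d-2}$. We turn next to Bellman's equation and remove the three hypotheses one at a time.

**Counterexample 1:** Let $\beta:(0,\infty)\to[1,\infty)$ be any function with $\beta(\rho)\to\infty$ as $\rho\to\infty$. Consider the minimax problem with four stages in which $U=\{1,2,3\}\times(0,\infty)$ and

$$X_0=\{s\},\qquad X_1=R^3,\qquad X_2=R^3\times(0,\infty),\qquad X_3=R^3.$$

Under the control $(i,v)$ the transitions are as follows.

- From $s$ the disturbance selects any point of $X_1$.
- From $x\in X_1$ a disturbance $w>0$ leads to $(x+we_i,1/w)$.
- From $(y,\rho)\in X_2$ the system moves to $y\in X_3$, with discount factor $\beta(\rho)$.
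- From $X_3$ it moves to $\Delta$, at cost $v$.

All other costs are zero and all other discount factors are one. Here P1 and P3 hold, and the inequality of P2 holds with a factor depending on the state.

**Counterexample 2:** Keep the same transitions, but make all discount factors equal to one. In (6) use the cost $\log\beta(\rho)$ on $X_2$, $\log v$ on $X_3$, and zero elsewhere. Take $b=-\infty$, $f_0(\Delta)=0$, and $f_0=-\infty$ at all other states. Here P1 and P2 hold.

**Counterexample 3:** Let $U=\{0,1,\dots\}$, and let $X$ be the disjoint union of $\{s\}$, $R^3$ and $\{0,1,\dots\}$. Take $b=0$, $f_0=0$ and

$$H(0,u,f)=1,\qquad H(n,u,f)=f(n-1)\ \ (n\ge1),\qquad H(y,u,f)=f(u)\ \ (y\in R^3),$$

$$H(s,u,f)=\sup_{x\in R^3}\ \min_{i=1,2,3}\ \limsup_{w\downarrow0}f(x+we_i).$$

Here P2 and P3 hold, with $\alpha=1$.

**Proposition 2:** In Counterexamples 1 and 2, Bellman's equation holds if and only if CH is true. In Counterexample 3 it holds if and only if CH is false.

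**Proof:** In Counterexample 1 it is clear that $f^*=0$ on $X_2$, $X_3$ and $\Delta$. At a given $x\in X_1$, use the first axis and pay $\varepsilon/\beta(1/w)$ at the point $x+we_1$ of $X_3$. This shows that $f^*=0$ on $X_1$ as well. Hence $T(f^*)=0$ everywhere. By (7),

(20) $\quad f^*(s)=\inf_{\iota,v}\ \sup_{x\in R^3,\ w>0}\ \beta(1/w)\,v(x+we_{\iota(x)}),$

where $\iota$ selects the axes on $X_1$ and $v>0$ gives the payments on $X_3$. Under CH, Lemma 1 with $\theta(x,w)=\varepsilon/\beta(1/w)$ gives $f^*(s)=0$. If the supremum in (20) is finite for some $\iota,v$, then $x\in Z_{\iota(x)}(v)$ for all $x$, and CH follows from (11). Thus $f^*(s)=\infty$ when CH is false.

In Counterexample 2 the cost of any policy, at any state other than $\Delta$, is the logarithm of its cost in Counterexample 1. So $f^*=-\infty$ on $X_1\cup X_2\cup X_3$, and $T(f^*)=-\infty$ except at $\Delta$, where both functions vanish. Finally, $f^*(s)$ is $-\infty$ under CH and $+\infty$ otherwise.

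In Counterexample 3, $f_{k,\pi}(n)$ is one if $k\ge n+1$ and zero otherwise. Hence $f^*=1$ except possibly at $s$, and $T(f^*)=1$ everywhere. The number $f_{k,\pi}(s)$ is zero or one. It is zero exactly when each $x$ has an axis $i$ such that $\mu_1(x+we_i)>k-3$ for all sufficiently small $w>0$.

There are only three axes. So this holds for all $k$ exactly when each $x$ has an axis with $\mu_1(x+we_i)\to\infty$ as $w\downarrow0$. By (11), such a function $\mu_1$ exists if and only if CH holds: use $v=1/(1+\mu_1)$ in one direction and $\mu_1=\lceil1/v\rceil$ in the other. Thus $f^*(s)=0$ under CH, and $f^*(s)=1$ otherwise. Q.E.D.

The following proposition determines the possible zero sets of $f^*$ in elementary problems, and shows that CH is one instance of a general phenomenon.

**Proposition 3:** A set $A\subset R^m$ is $\Sigma^2_1$ if and only if $A=\{p\in X_0\mid f^*(p)=0\}$ for some elementary problem with $X_0=R^m$. Given a formula (12) for $A$, one can effectively construct such a problem, with $N$ stages say, so that:

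a) For $p\in X_0$ we have $T^N(f_0)(p)=T(f^*)(p)=0$, whereas $f^*(p)=0$ if $p\in A$ and $f^*(p)=\infty$ if $p\notin A$.

b) For $x\notin X_0$ we have $f^*(x)=T(f^*)(x)=T^N(f_0)(x)$.

c) Equality (5) fails at $(x,u)$ exactly when $x\in X_0\setminus A$.

In particular, for every $\Sigma^2_1$ statement there is an elementary problem for which the statement is equivalent, provably in ZFC, to each of the following: Bellman's equation, the equality $f^*=T^N(f_0)$, and condition (48) of [1].

**Proof:** In an elementary problem,

(21) $\quad\displaystyle f_\mu(x_0)=\sup_{w_0,\dots,w_{N-1}}\ \sum_{t=0}^{N-1}\alpha(x_0)\cdots\alpha(x_{t-1})\,h[x_t,\mu(x_t),w_t].$

Thus $f^*(p)=0$ if and only if there are functions of $(\varepsilon,x)$, giving the controls at the $N$ stages, for which the sum in (21) is at most $\varepsilon$ for every $\varepsilon>0$ and every trajectory from $p$. This condition has the form (12).

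Conversely, let $A$ be $\Sigma^2_1$ and take $L$ from Lemma 5.

*Reduction to one equation.* There is an elementary function $P$ such that

(22) $\quad 1+\lambda^2\ge L(p,c,n,a,y,z)\iff\forall\xi_1\exists\eta_1\cdots\forall\xi_r\exists\eta_r\ \ P(p,c,n,a,y,z,\lambda,\xi,\eta)=0.$

To see this, write the definable relation on the left in prenex form. Its quantifier free part can be built by conjunctions and disjunctions from the conditions $q=0$, $q>0$, "$q$ is an integer" and "$q$ is not an integer", where $q$ is a polynomial with integer coefficients. The last three are equivalent, respectively, to the solvability in new variables $t,t'$ of

$$qt^2-1=0,\qquad (q-t)^2+\sin^2(\pi t)=0,\qquad (q-t)^2+(t'\sin(\pi t)-1)^2=0.$$

Conjunctions of equations are expressed by sums of squares, and disjunctions by products. Placing the new quantifiers at the end of the prefix and inserting dummy variables gives (22).

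*Construction.* There are $N=r+5$ stages, and the initial state is $p$. At stages $0,\dots,r+2$ the cost is zero and the discount factor is one. The next state is the current state with the following components of $u=(u^1,u^2)$ and $w=(w^1,w^2)$ appended.

| Stage | From the control | From the disturbance |
|---|---|---|
| $0$ | none | $(c,n)=w$ |
| $1$ | $a=u^1$ | $(y,z)=w$ |
| $2$ | $\lambda=u^1$ | $\xi_1=w^1$ |
| $2+j$, for $1\le j\le r$ | $\eta_j=u^1$ | $\xi_{j+1}=w^1$ |

At stage $r+3$ the state contains all arguments of $P$, together with $\xi_{r+1}$. The cost is $\xi_{r+1}^2P^2$, the discount factor is $1+\lambda^2$, and the next state is $(y,z)\in X_{r+4}=R^2$.

At stage $r+4$ the system moves to $\Delta$, with discount factor one and cost

(23) $\quad (u^1)^2+(u^1u^2-1)^2.$

The range of (23) is exactly $(0,\infty)$. The problem is elementary, and all steps of its construction are effective.

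*Fixing the last payment.* For $v:R^2\to[0,\infty)$ define $G_v$ by $G_v(\Delta)=0$, $G_v=v$ on $X_{r+4}$, and the backward recursion $G_v=T(G_v)$ on the earlier stages. For $v=0$ this gives $G_0=T^N(f_0)$.

Any $\mu$ determines through (23) a positive function $v$ on $X_{r+4}$, and then $f_\mu\ge G_v$. Conversely, for every positive $v$ and every $\varepsilon>0$ there is a $\mu$ with

(24) $\quad f_\mu\le G_v+\varepsilon\qquad\text{on }X.$

Indeed, choose $\mu$ on $X_{r+4}$ so that (23) equals $v$. The control has no effect at stage $r+3$, so $f_\mu=G_v$ there as well. At each of the $r+3$ earlier stages, choose a control within $\varepsilon/(r+3)$ of the infimum defining $G_v$. The discount factors at these stages are one, so (24) follows. By (7),

(25) $\quad f^*(x)=\inf_{v>0}G_v(x)\qquad\forall\,x\in X.$

*Evaluation.* At stages $3,\dots,r+3$ the state already contains $\lambda,y,z$. Hence

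(26) $\quad G_v(x)=G_0(x)+(1+\lambda^2)v(y,z).$

The quantity

$$\sup_{\xi_1}\inf_{\eta_1}\cdots\sup_{\xi_r}\inf_{\eta_r}\sup_{\xi_{r+1}}\ \xi_{r+1}^2P^2$$

is zero when the two sides of (22) are true and infinite otherwise. Minimizing over $\lambda$ and using $L\ge1$, we obtain at stages $2$, $1$ and $0$

(27) $\quad G_v(p,c,n,a,y,z)=L(p,c,n,a,y,z)\,v(y,z),$

(28) $\quad G_v(p,c,n)=\inf_a\sup_{y,z}L\,v,\qquad G_v(p)=\sup_{c,n}\inf_a\sup_{y,z}L\,v.$

By (25), (28) and Lemma 5, $f^*(p)$ is zero on $A$ and infinite on $X_0\setminus A$. Also $G_0=0$ on $X_0\cup X_1\cup X_2$.

We claim that

(29) $\quad\inf_{v>0}H(x,u,G_v)=H(x,u,G_0)\qquad\forall\,x\notin X_0,\ u\in U.$

At stage $1$ the pair $(x,u)$ fixes $p,c,n,a$, and we take $v(y,z)=\varepsilon/L(p,c,n,a,y,z)$ with $\varepsilon\to0$. At stages $2,\dots,r+3$ the pair fixes $\lambda$, and by (26) we may take $v$ to be a constant tending to zero. At the remaining states the two sides do not involve $v$. This proves (29).

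Taking the infimum over $u$ in (29) and using (25) gives $f^*=G_0$ at stages $1,\dots,r+3$. The same equality is clear on $X_{r+4}$ and at $\Delta$. No transition enters $X_0$, so $T(f^*)=T(G_0)=G_0$ everywhere. This proves a) and b).

For c), observe that (24) implies $H(x,u,f_\mu)\le H(x,u,G_v)+\alpha(x)\varepsilon$. Together with (29) and $f_\pi\ge f^*$, this gives (5) for $x\notin X_0$. For $p\in X_0$ we have $H(p,u,G_v)=G_v(p)$ and $H(p,u,f^*)=0$, so (5) also holds when $p\in A$. Finally, $H(p,u,f_\pi)$ is the cost at $p$ of applying $u$ and then $\pi$. If $p\notin A$ this is infinite for every $\pi$, and (5) fails.

The last assertion of the proposition is the case $m=0$. Q.E.D.

Proposition 3 also yields a lower bound that involves no undecidable statement. Recall that the projective sets are generated from the Borel sets by finitely many projections and complementations. They are the sets definable in $\mathcal R$ with a real parameter ([15], Section 37).

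**Proposition 4:** There is an elementary problem with $X_0=R$ having the following properties.

a) The set of $p\in X_0$ with $f^*(p)=T(f^*)(p)$ is not projective.

b) Consider any minimax problem (6), of finite or infinite horizon, with a bounded discount factor. Assume that its state and control spaces and the graph of $W$ are Borel subsets of Euclidean spaces, and that $g,h,\alpha$ are Borel. If $f'$ is its optimal value function, then no Borel map $\chi$ from $R$ to its state space satisfies $f'(\chi(p))=f^*(p)$ for all $p$.

**Proof:** By a *section* we mean a set $\{p\mid(t,p)\in B\}$, where $t\in R$ and $B\subset R^2$ is $\Sigma^2_1$. Every projective subset of $R$ is a section.

As is well known, a single $\Sigma^2_1$ set $V\subset R^2$ produces all sections. By the proof of Lemma 4, one unary function $\psi$ suffices in (12). Let $t$ code a formula $\Phi$ and a real parameter. Then $(t,p)\in V$ asserts the existence of $\psi$, and of a truth assignment on formulas and coded finite sequences of reals, which obeys Tarski's recursive clauses for $(\mathcal R,\psi)$ and makes $\Phi$ true at the parameter and $p$.

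The set $A=\{p\mid(p,p)\in V\}$ is $\Sigma^2_1$, and by the diagonal argument its complement is not a section. In particular $A$ is not projective. The problem given by Proposition 3 for $A$ therefore satisfies a).

For b) it suffices to show that $\{p\mid f'(\chi(p))>0\}$ is a section. We use the usual analysis of an inductive definition by stages (cf. [16], and [17] for transfinite iteration in D.P.). Let $X'$ and $T'$ be the state space and mapping of the second problem. It satisfies P1–P3, so $f'$ is the smallest nonnegative fixed point of $T'$. Hence the transfinite sequence

$$\varphi_\nu=T'\big(\sup_{\nu'<\nu}\varphi_{\nu'}\big)$$

is nondecreasing and eventually equals $f'$. Here and below an empty supremum is zero.

A *certificate* is a set $E\subset X'\times(0,\infty)$ with a well-founded relation $\prec$ on $E$ such that, for each $(x,q)\in E$,

(30) $\quad T'(\phi_{x,q})(x)>q,\qquad\text{where }\ \phi_{x,q}(y)=\sup\{q'\mid(y,q')\prec(x,q)\}.$

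Induction along $\prec$ shows that $q<f'(x)$ for every $(x,q)$ in a certificate. Conversely, take all pairs with $0<q<f'(x)$, and order them by the least $\nu$ for which $\varphi_\nu(x)>q$. For a pair of rank $\nu$ we have $\phi_{x,q}=\sup_{\nu'<\nu}\varphi_{\nu'}$, so this is a certificate.

Thus $f'(\chi(p))>0$ if and only if some certificate contains a pair $(\chi(p),q)$. Condition (30) is first order in $E$, $\prec$ and a real parameter coding the Borel data. Well-foundedness is also first order, since infinite descending sequences can be coded by (13). The set in question is therefore a section. Q.E.D.

We conclude with three remarks on the scope of these results.

First, the policy class of [1] is essential. Suppose that in a minimax problem the controller may also remember the product $\Lambda_t>0$ of the past discount factors. Given a fixed point $f\ge0$ of $T$, it can choose at time $t$ a control within $\varepsilon2^{-t-1}/\Lambda_t$ of the infimum defining $T(f)$, and so incur a cost of at most $f+\varepsilon$. With this added memory, the D.P. value is the optimal value in (19), in Counterexample 1 and in Proposition 3.

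Second, the good policies supplied by CH in Counterexample 1 cannot be measurable. If the supremum in (20) is finite, Lemma 2 shows that each set $\{\iota=i\}$ is countable on every line parallel to $e_i$. By Fubini's theorem these three sets, which cover $R^3$, cannot all be Lebesgue measurable.

Third, the data in (19) are semialgebraic, whereas Proposition 3 uses the sine function to recognize integers. We do not know which $\Sigma^2_1$ statements can be expressed by finite horizon problems with semialgebraic data alone.

## References

[1] Bertsekas, D.P., "Monotone Mappings in Dynamic Programming," Proc. IEEE Conference on Decision and Control, 1975, pp. 20-25.

[2] Bertsekas, D.P., "Monotone Mappings with Application in Dynamic Programming," SIAM J. Control and Optimization, Vol. 15, 1977, pp. 438-464.

[3] Bertsekas, D.P. and Shreve, S.E., Stochastic Optimal Control: The Discrete Time Case, Academic Press, N.Y., 1978.

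[4] Bertsekas, D.P., Abstract Dynamic Programming, 3rd ed., Athena Scientific, Belmont, Mass., 2022.

[5] Kunen, K., Set Theory: An Introduction to Independence Proofs, North-Holland, Amsterdam, 1980.

[6] Yu, H., "On Strategic Measures and Optimality Properties in Discrete-Time Stochastic Control with Universally Measurable Policies," arXiv:2206.06492, 2022.

[7] Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A., "Learnability Can Be Undecidable," Nature Machine Intelligence, Vol. 1, 2019, pp. 44-48.

[8] Hart, K.P., "Machine Learning and the Continuum Hypothesis," arXiv:1901.04773, 2019.

[9] Sierpiński, W., "Sur quelques propositions concernant la puissance du continu," Fundamenta Mathematicae, Vol. 38, 1951, pp. 1-13.

[10] Kuratowski, C., "Sur une caractérisation des alephs," Fundamenta Mathematicae, Vol. 38, 1951, pp. 14-17.

[11] Enderton, H.B., "Finite Partially-Ordered Quantifiers," Z. Math. Logik Grundlagen Math., Vol. 16, 1970, pp. 393-397.

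[12] Walkoe, W.J., "Finite Partially-Ordered Quantification," J. Symbolic Logic, Vol. 35, 1970, pp. 535-555.

[13] de Bruijn, N.G. and Erdős, P., "A Colour Problem for Infinite Graphs and a Problem in the Theory of Relations," Indagationes Mathematicae, Vol. 13, 1951.

[14] Engelking, R., General Topology, 2nd ed., Heldermann, Berlin, 1989.

[15] Kechris, A.S., Classical Descriptive Set Theory, Springer-Verlag, N.Y., 1995.

[16] Moschovakis, Y.N., Elementary Induction on Abstract Structures, North-Holland, Amsterdam, 1974.

[17] Maitra, A. and Sudderth, W., "The Optimal Reward Operator in Negative Dynamic Programming," Mathematics of Operations Research, Vol. 17, 1992, pp. 921-931.
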